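\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\title{A Short Proof of Existence, Uniqueness and Convergence for Harmonic-Coupled Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmonic-coupled Riccati equations (HCREs) describe the steady state of consensus-on-information-based distributed filtering (CIDF). Suppose that the state matrix is invertible, the system is collectively observable, the noise covariances are positive definite, and the weighting matrix is primitive and row stochastic. Qian, Duan, Duan and Shi showed that the HCREs then have exactly one positive definite solution, and that the CIDF recursion converges to it from every positive definite initial value. This paper gives a short, self-contained proof under the same assumptions. Existence is obtained by following a null vector of the limiting information matrix through the network, so no covariance bound has to be established beforehand. Uniqueness and convergence then follow from one induction, which also gives a geometric rate. The proof uses no observability Gramian, feedback gain, closed-loop operator or fixed-point theorem.
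\end{abstract}

\begin{IEEEkeywords}
Coupled Riccati equations, matrix harmonic mean, distributed filtering, monotone iteration.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
The long-run behavior of a Kalman filter is determined by an algebraic Riccati equation \cite{kailath}. In a sensor network, every node runs its own filter and combines the result with those of its neighbors. The single equation is then replaced by a coupled family. Since no individual node need be able to observe the state, the classical theory cannot be applied node by node.

\subsection{Coupled Riccati Equations}
In consensus-on-information-based distributed filtering (CIDF), the nodes average their inverse covariance matrices. The steady-state equations are therefore called harmonic-coupled Riccati equations (HCREs). Battistelli and Chisci \cite{bc} proved that the CIDF recursion is bounded, by estimating the information matrices from below with an observability Gramian. Talebi {\it et al.} \cite{talebi} argued informally for its convergence, by analogy with a Kalman filter that collects measurements from growing neighborhoods.

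Qian {\it et al.} \cite[Theorems 1 and 2]{qian} proved existence, uniqueness and global convergence under Assumptions \ref{as1} and \ref{as2} below. They obtain existence from a monotone trajectory and the bound of \cite{bc}. For the other two properties, they introduce feedback gains, expand the solution in a series indexed by walks in the network, and estimate block matrices of closed-loop products. The expansion is carried out once at a solution and again along a trajectory.

Hu {\it et al.} \cite[Theorems 1 and 2]{hu} gave a different proof, in the more general setting of periodic systems. They derive a Gramian bound and lift the recursion to a block Riccati map. They then dominate this map by an affine map built from a steady-state gain, check that its constant term is positive definite, apply a stability result to its linear part, and squeeze a general trajectory between two special ones. Each of these steps is still present when the period is one. These two proofs are the closest earlier work known to us.

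Several ideas used below are classical. Trapping the iterates of a monotone concave map between multiples of a fixed point goes back to Krasnosel'skii \cite{kras}; see Du \cite{du} for geometric rates. Monotonicity and sublinearity of Riccati maps were exploited for random and gossip-based filters in \cite{ksm,km}, and the related contraction viewpoint appears in \cite{bougerol,zorzi}. The use of an increasing trajectory is taken from \cite[Lemma 2]{qian}, where it is attributed to earlier work of Duan {\it et al.} Excluding null vectors by observability is familiar from the theory of a single Lyapunov or Riccati equation \cite{kailath}. No result from these works is assumed in our proofs.

\subsection{Contributions}
The purpose of this paper is to simplify the proof of the main results of \cite{qian}. Under Assumptions \ref{as1} and \ref{as2}, and with positive definite noise covariances, the contributions are the following.
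\begin{enumerate}
\item A positive definite solution is constructed without a prior covariance bound ({\bf Lemma \ref{lmexist}}). One matrix identity, which remains valid at a singular limit, replaces the Gramian estimate.
\item Uniqueness among positive definite solutions ({\bf Theorem \ref{thm1}}) and convergence from every positive definite initial value ({\bf Theorem \ref{thm2}}) are obtained from a single induction. This replaces the closed-loop analysis of \cite{qian,hu} and supplies a geometric error bound.
\item The argument also covers the modified HCREs with separate measurement weights, provided that these weights form a nonnegative matrix with no zero column ({\bf Corollary \ref{cor}}).
\end{enumerate}

Section \ref{sec2} states the problem. Section \ref{sec3} contains the whole proof. Section \ref{sec4} treats the modified equations, and Section \ref{sec5} concludes.

\textit{Notation:} For symmetric matrices, $X>Y$ ($X\ge Y$) says that $X-Y$ is positive definite (semidefinite). The spectral norm is $\|\cdot\|_2$. A bold letter denotes an $N$-tuple of symmetric matrices, such as $\bP=(P_1,\dots,P_N)$. Sums, scalar multiples and inequalities of tuples are taken componentwise.

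\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{System Model}
Sensors $i\in\mathcal V=\{1,\dots,N\}$ observe a state $x_k\in\mathbb R^n$ according to
$$
x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+v_{i,k}.
$$
The noises $\omega_k$ and $v_{i,k}$ are white and mutually uncorrelated, with covariances $Q>0$ and $R_i>0$. Write $C=[C_1^T,\dots,C_N^T]^T$ and $\bQ=(Q,\dots,Q)$. Node $i$ gives weight $l_{ij}\ge0$ to the information of node $j$, and $\mathcal L=[l_{ij}]$.

\subsection{Information Weighted Distributed Filtering}
One cycle of CIDF \cite{bc} consists of a local Kalman correction, an averaging of information matrices, and a prediction. For $\bP>0$, define $F(\bP)=(F_1(\bP),\dots,F_N(\bP))$ by
\begin{align}
F_i(\bP)&=A\Big(\sum_{j=1}^N l_{ij}P_j^{-1}+S_i\Big)^{-1}A^T+Q,\label{F}\\
S_i&=\sum_{j=1}^N l_{ij}C_j^TR_j^{-1}C_j.\label{S}
\end{align}
The predicted covariance matrices $\bP_k=(P_{1,k},\dots,P_{N,k})$ computed by the nodes obey the iterative law
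\begin{equation}\label{iter}
\bP_{k+1}=F(\bP_k),
\end{equation}
and the HCREs are
\begin{equation}\label{hcre}
\bP=F(\bP).
\end{equation}

\subsection{Problem Formulation}
Two statements are to be proved.
\begin{enumerate}
\item The equations \eqref{hcre} have exactly one solution $\bP>0$.
\item The law \eqref{iter} converges to it from every $\bP_0>0$.
\end{enumerate}
As in \cite{qian}, solutions and initial values are positive definite. This is the natural class: the scalar equation with all data equal to one also has the negative root $(1-\sqrt5)/2$. A filter initialized with singular posterior covariances is covered too, because its first prediction is at least $\bQ$.

\section{Harmonic-Coupled Riccati Equations}\label{sec3}
The hypotheses are those of \cite{qian}, and they are in force throughout this section.

\begin{assumption}\label{as1}
$A$ is nonsingular, and the pair $(A,C)$ is observable.
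\end{assumption}

\begin{assumption}\label{as2}
$\mathcal L$ is row stochastic and primitive. Thus there is $m_0\ge1$ such that all entries of $\mathcal L^m$ are positive for every $m\ge m_0$.
\end{assumption}

Every row of $\mathcal L$ has a positive entry. Hence $F$ is well defined and continuous on positive definite tuples, and $F(\bP)\ge\bQ$. We use three elementary matrix facts. Inversion reverses the order of positive definite matrices. A nonincreasing sequence of positive semidefinite matrices converges. A null vector of a sum of positive semidefinite matrices is a null vector of each term.

\subsection{Existence of a Solution to HCREs}
We begin with a comparison inequality. Its case $t=1$ says that $F$ preserves order.

\begin{lemma}\label{lmcomp}
Let $\bP,\bP'>0$.
\begin{enumerate}
\item[(a)] If $t\ge1$ and $\bP'\le t\bP$, then
$$F(\bP')\le\bQ+t\big(F(\bP)-\bQ\big).$$
\item[(b)] If $0\le t\le1$ and $\bP'\ge t\bP$, then
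$$F(\bP')\ge\bQ+t\big(F(\bP)-\bQ\big).$$
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In (a), we have $(P_j')^{-1}\ge t^{-1}P_j^{-1}$ and $S_i\ge t^{-1}S_i$, so
$$
\sum_{j}l_{ij}(P_j')^{-1}+S_i\ge t^{-1}\Big(\sum_jl_{ij}P_j^{-1}+S_i\Big).
$$
Invert, multiply by $A$ on the left and $A^T$ on the right, and add $Q$. For $t>0$, part (b) is part (a) applied to $\bP\le t^{-1}\bP'$. For $t=0$, it is the inequality $F(\bP')\ge\bQ$.
\end{IEEEproof}

\begin{lemma}\label{lmexist}
The HCREs \eqref{hcre} have a solution $\bP>0$.
\end{lemma}

\begin{IEEEproof}
Run \eqref{iter} from $\bP_0=\bQ$. Since $\bP_1\ge\bP_0$ and $F$ preserves order, $\bP_k$ is nondecreasing. Therefore $P_{i,k}^{-1}$ decreases to a limit $X_i\ge0$. It suffices to show that every $X_i$ is nonsingular, because then $P_{i,k}\to X_i^{-1}$, and this limit solves \eqref{hcre} by continuity.

Set $Y_{i,k}=\sum_jl_{ij}P_{j,k}^{-1}+S_i$. These matrices converge to
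\begin{equation}\label{Y}
Y_i=\sum_jl_{ij}\big(X_j+C_j^TR_j^{-1}C_j\big).
\end{equation}
Multiply $P_{i,k+1}=AY_{i,k}^{-1}A^T+Q$ by $Y_{i,k}A^{-1}$ on the left and by $P_{i,k+1}^{-1}$ on the right, and let $k\to\infty$. This gives
\begin{equation}\label{key}
Y_iA^{-1}=\big(A^T+Y_iA^{-1}Q\big)X_i.
\end{equation}
Thus $X_iv=0$ implies $Y_iA^{-1}v=0$. All terms in \eqref{Y} are positive semidefinite and $R_j>0$. So, whenever $l_{ij}>0$,
\begin{equation}\label{step}
X_iv=0\ \Longrightarrow\ X_jA^{-1}v=0,\quad C_jA^{-1}v=0.
\end{equation}

Now suppose that $X_iv=0$. For every $m\ge m_0$ and every $j$, there is a walk of length $m$ from $i$ to $j$ with positive weights. Applying \eqref{step} along this walk gives $C_jA^{-m}v=0$. Hence $CA^{-m}v=0$ for all $m\ge m_0$. In particular, $w=A^{-(m_0+n-1)}v$ satisfies
$$
Cw=CAw=\dots=CA^{n-1}w=0.
$$
Observability gives $w=0$, and so $v=0$.
\end{IEEEproof}

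\begin{remark}
The inverses of an increasing trajectory converge whether or not the trajectory is bounded. Passing to the limit first therefore turns boundedness into a question about null spaces. For that question it only matters which weights are nonzero, so the discount factors and Gramian constants of \cite{bc,hu} never arise.
\end{remark}

\subsection{Uniqueness and the Iterative Law for Solving HCREs}
Fix any solution $\bP>0$ of \eqref{hcre}. Since $Q>0$, we can choose $\beta\in(0,1)$ so close to one that $(1-\beta)\bP\le\bQ$, that is,
\begin{equation}\label{beta}
\bP-\bQ\le\beta\bP.
\end{equation}

\begin{lemma}\label{lmtrap}
Given $\bP_0>0$, choose $c\ge0$ with $\bP_0\le(1+c)\bP$. Then the trajectory of \eqref{iter} satisfies
\begin{equation}\label{trap}
(1-\beta^k)\bP\le\bP_k\le(1+c\beta^k)\bP,\qquad k\ge0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The case $k=0$ holds by the choice of $c$. If \eqref{trap} holds for $k$, then Lemma \ref{lmcomp}, $F(\bP)=\bP$ and \eqref{beta} give
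\begin{align*}
\bP_{k+1}&\le\bQ+(1+c\beta^k)(\bP-\bQ)\\
&=\bP+c\beta^k(\bP-\bQ)\le(1+c\beta^{k+1})\bP,\\
\bP_{k+1}&\ge\bQ+(1-\beta^k)(\bP-\bQ)\\
&=\bP-\beta^k(\bP-\bQ)\ge(1-\beta^{k+1})\bP.
\end{align*}
This is \eqref{trap} for $k+1$.
\end{IEEEproof}

Both main theorems of \cite{qian} now follow.

\begin{theorem}\label{thm1}
Under Assumptions \ref{as1} and \ref{as2}, the HCREs \eqref{hcre} have exactly one positive definite solution $\bP$.
\end{theorem}

\begin{IEEEproof}
Lemma \ref{lmexist} provides a solution $\bP>0$. Any solution $\bP'>0$ is a constant trajectory of \eqref{iter}. Letting $k\to\infty$ in \eqref{trap} gives $\bP'=\bP$.
\end{IEEEproof}

\begin{theorem}\label{thm2}
Under Assumptions \ref{as1} and \ref{as2}, the iterative law \eqref{iter} converges to $\bP$ from every $\bP_0>0$. With $\beta$ as in \eqref{beta} and $c$ as in Lemma \ref{lmtrap},
$$
\|P_{i,k}-P_i\|_2\le\max\{1,c\}\,\beta^k\,\|P_i\|_2
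$$
for all $i\in\mathcal V$ and $k\ge0$.
\end{theorem}

\begin{IEEEproof}
By \eqref{trap}, $-\beta^kP_i\le P_{i,k}-P_i\le c\beta^kP_i$.
\end{IEEEproof}

\begin{remark}
A relative error in $\bP$ is passed on only to the part $\bP-\bQ$ of the next iterate, and this part is at most the fraction $\beta$ of the whole. This is why no stability analysis of a closed-loop operator is needed. Invertibility, observability and primitivity enter only in Lemma \ref{lmexist}.
\end{remark}

The factor $\beta$ does not depend on the initial value, and it can be certified without solving \eqref{hcre}. If $\bU>0$ and $F(\bU)\le\bU$, the trajectory from $\bU$ is nonincreasing, so $\bP\le\bU$ by Theorem \ref{thm2}. Any $\beta\in(0,1)$ with $(1-\beta)\bU\le\bQ$ then satisfies \eqref{beta}.

As an illustration, take the scalar example of \cite[Section III-B]{qian}, where $A=Q=R_i=C_1=1$, $C_2=C_3=0$ and
$$
\mathcal L=\begin{bmatrix}1/2&1/2&0\\1/3&1/3&1/3\\0&1/2&1/2\end{bmatrix}.
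$$
For $\bU=(21/10,\,12/5,\,4)$, substitution gives
$$
F(\bU)=(109/53,\,12/5,\,4)\le\bU.
$$
Hence $\beta=3/4$ is admissible. From $\bP_0=\bQ$ we may take $c=0$, and \eqref{trap} yields $0\le P_i-P_{i,k}\le4(3/4)^k$. For comparison, the solution reported in \cite{qian} is $\bP\approx(2.0492,\,2.3909,\,3.9901)$.

\section{Application to Other Distributed Filters}\label{sec4}
The filters of \cite{kamal,hybrid} weight prior information and new measurements differently. To include them, \cite[Section IV-B]{qian} considers modified HCREs, in which \eqref{S} is replaced by
\begin{equation}\label{Snu}
S_i=\sum_{j=1}^N\nu_{ij}C_j^TR_j^{-1}C_j.
\end{equation}
The next statement contains \cite[Lemma 5]{qian}, where $\nu=[\nu_{ij}]$ is assumed to be primitive.

\begin{corollary}\label{cor}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\nu$ be a constant nonnegative matrix with no zero column. Then Theorems \ref{thm1} and \ref{thm2} remain true with \eqref{Snu} in place of \eqref{S}.
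\end{corollary}

\begin{IEEEproof}
The only property of $S_i$ used in Lemmas \ref{lmcomp} and \ref{lmtrap} is $S_i\ge0$. In Lemma \ref{lmexist}, identity \eqref{key} holds with $Y_i=\sum_jl_{ij}X_j+S_i$. Thus $X_iv=0$ implies $X_jA^{-1}v=0$ when $l_{ij}>0$, and it implies $C_jA^{-1}v=0$ when $\nu_{ij}>0$.

Suppose that $X_iv=0$. The first implication gives $X_hA^{-m}v=0$ for all $h\in\mathcal V$ and $m\ge m_0$. Given $j$, choose $h$ with $\nu_{hj}>0$. The second implication, applied at node $h$, gives $C_jA^{-m-1}v=0$. Hence $CA^{-m}v=0$ for all $m\ge m_0+1$, and $v=0$ as before.
\end{IEEEproof}

With $L\ge1$ fusion steps per cycle, the weighting matrix becomes $\mathcal L^L$, which again satisfies Assumption \ref{as2}. Taking $\nu=N\mathcal L^L$ gives the recursion of \cite{kamal}. Taking $\nu=\mathcal L^L\operatorname{diag}(\gamma_1,\dots,\gamma_N)$ gives the recursion of \cite{hybrid} in the case of constant local weights $\gamma_j>0$. Corollary \ref{cor} applies to both.

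\section{Conclusion}\label{sec5}
We have reproved the existence, uniqueness and convergence theorems of \cite{qian} under their original assumptions, using only elementary properties of positive semidefinite matrices. Collective observability rules out a null vector of the limiting information matrices, which gives a solution. Positive definiteness of $Q$ then shrinks the relative error of every positive definite trajectory geometrically, which gives uniqueness and convergence. Time-varying systems, such as those of \cite{hu}, and singular process noise have not been treated here.

\end{document}
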